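\documentclass[12pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem*{lwe}{The LWE assumption}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\res}[1]{\langle #1\rangle}

\begin{document}

\begin{center}
{\bf\Large McCulloch-Pitts brains with known weights:\\
\rule{0pt}{20pt} a two-thirds threshold for pseudorandomness\\
\rule{0pt}{20pt} under subexponential LWE}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\bf Abstract}
\end{center}
{\small Chv\'atal, Goldsmith, and Yang used linear programming to tell
McCulloch-Pitts dynamical systems from random functions, and they asked
what happens when some of the neurons are hidden. We determine how far
their argument reaches when the observer knows the weights. If at
least two thirds of the neurons are visible, then a linear program
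tells the visible trajectory from a random sequence. Assuming that
learning with errors (LWE) is subexponentially hard with some exponent
greater than $1/2$, we give a randomized construction of systems in
which a fraction $2/3-o(1)$ of the neurons is visible and, after a short
transient, the visible trajectory is pseudorandom.}
\vspace{0.5cm}

An electroencephalogram of a healthy brain looks disorderly, and it
records only a part of what the brain is doing. Whether the model of
McCulloch and Pitts~\cite{MP43} is capable of such disorder was asked by
Chv\'atal and Goldsmith~\cite{CG12} and, in other terms, by Elyada and
Horn~\cite{EH05}. Our subject is how large the recorded part can be.
We first recall the model.

Write $H(d)=1$ when $d\ge 0$ and $H(d)=0$ when $d<0$, and apply $H$ to
vectors coordinate by coordinate. A {\em McCulloch-Pitts dynamical
system\/} with $n$ neurons is a mapping
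$\Phi:\{0,1\}^n\rightarrow\{0,1\}^n$ of the form
\[
\Phi(x)=H(Wx-\theta),
\]
where $W$ is a matrix of {\em weights\/} and $\theta$ is a vector of
{\em thresholds.\/} Let the first $m$ neurons be {\em visible\/} and
let the other $h=n-m$ be {\em hidden.\/} An initial state $x^0$
determines states $x^{t+1}=\Phi(x^t)$; their $m$-bit prefixes
$v^0,v^1,\ldots$ form the {\em visible trajectory.\/}

Chv\'atal, Goldsmith, and Yang~\cite{CGY16} proved that these systems
do not provide weak pseudorandom functions; their earlier
note~\cite{CGY13} deals with trajectories of fully visible systems.
The argument is that linear separability can be tested in polynomial
time and that random data become inseparable once there are more than
twice as many constraints as unknowns. At the end of~\cite{CGY16}, they
ask whether pseudorandomness is possible with $m$ visible neurons out
of $n$. They have the answer no for $m=n$, and they report a
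reviewer's argument, based on one-way functions, that comes close to
the answer yes for $m=1$. Like that reviewer, we take the question to
be about the visible trajectory, and we let the observer know the
system but not its initial state.

We will show that, under a standard hardness assumption, the answer
changes at $m/n=2/3$. One direction needs no assumption and is a short
adaptation of the argument of~\cite{CGY16}, with the hidden neurons
replacing the weights as the unknowns.

\begin{thm}\label{thm.test}
There is a polynomial-time deterministic algorithm that, given a
McCulloch-Pitts dynamical system $\Phi$ (by its rational weights and
thresholds) and two vectors $v,v'$ in $\{0,1\}^m$, accepts or rejects
so that
\begin{itemize}
\item[{\rm (i)}] it accepts whenever $v,v'$ are consecutive terms of a
visible trajectory,
\item[{\rm (ii)}] for every $v$, it accepts a uniformly random $v'$ with
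probability at most $2^{-m}\sum_{i=0}^{h}\binom{m}{i}$. This is at most
$3/4$ if $m\ge 2n/3$, and it is at most $e^{-4\varepsilon^2n}$ if
$m\ge(2/3+\varepsilon)n$ with $\varepsilon>0$.
\end{itemize}
\end{thm}

This algorithm looks wasteful. It examines a single transition, it
forgets that the hidden neurons are binary, and it ignores the rules by
which they are updated. Our main result is that, under the following
assumption on Regev's {\em learning with errors\/}
problem~\cite{Reg09}, no polynomial-time observer can improve the
constant $2/3$.

\begin{lwe}
There are a constant $\alpha>1/2$ and a positive integer $C$ such that
the following holds for every polynomially bounded sequence of primes
$q=q(k)\ge k^3$ and all sufficiently large $k$. Let $A$ be a uniformly
random matrix over $\Z_q$ with $k$ columns and at most $2^{k^\alpha}$
rows, let $s$ be uniform in $\Z_q^k$, and let the coordinates of $e$ be
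independent, each equal to an integer $i$ with probability proportional
to $\exp(-\pi i^2/(Ck))$. Then no Boolean circuit of size
$2^{k^\alpha}$, given $A$, distinguishes $As+e \bmod q$ from a uniformly
random vector with advantage greater than $2^{-k^\alpha}$.
\end{lwe}

Here the {\em advantage\/} is the absolute difference of the two
acceptance probabilities. Such hardness is commonly conjectured for
every $\alpha<1$; see, for instance, \cite{DKMR22}, where it is stated
for algorithms rather than circuits. We call a quantity {\em
negligible\/} if it is $m^{-\omega(1)}$, and we call two sequences of
distributions, indexed by $m$, {\em indistinguishable\/} if all
circuits of size polynomial in $m$ have negligible advantage on them.

\begin{thm}\label{thm.main}
Under the LWE assumption, there is a randomized algorithm that, given
$m$, returns in time polynomial in $m$ a McCulloch-Pitts dynamical
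system $\Phi$ such that
\begin{itemize}
\item[{\rm (i)}] $\Phi$ has $m$ visible and $(1/2+o(1))m$ hidden
neurons, and its weights and thresholds are integers of absolute value
at most $m^{o(1)}$,
\item[{\rm (ii)}] for some $d=(\log m)^{O(1)}$ and every polynomial
$T=T(m)$, if the initial state is uniformly random, then
\[
(\Phi,v^{d+1},\ldots,v^{d+T})
\]
is indistinguishable from $\Phi$ followed by $T$ independent uniformly
random vectors in $\{0,1\}^m$.
\end{itemize}
\end{thm}

Adding idle hidden neurons does no harm. Therefore, under the LWE
assumption, a positive constant $\mu$ is the asymptotic visible
fraction of some family of systems with property (ii) if and only if
$\mu\le 2/3$.

\bigskip\noindent{\itshape Proof of Theorem~\ref{thm.test}. }
When the visible neurons are in state $v$ and the hidden neurons in
state $z$, the next visible state is $H(W'z+w)$, where $W'$ is an
$m\times h$ submatrix of $W$ and $w$ is determined by $\Phi$ and $v$.
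Accept if and only if $v'=H(W'z+w)$ for some $z$ in $\R^h$. This is a
system of strict and nonstrict linear inequalities, and so it can be
solved in polynomial time~\cite{Kha79}. Property (i) is immediate.

To prove (ii), fix $v$ and pick a solution $z$ for each accepted $v'$.
After a sufficiently small positive number is added to all coordinates
of $w$, each of these finitely many solutions satisfies its
inequalities strictly. They then lie in distinct open regions of an
arrangement of at most $m$ hyperplanes in $\R^h$, and there are at most
$\sum_{i=0}^h\binom{m}{i}$ such regions~\cite{Cov65,Win66}. If $m\ge
2n/3$, then $h\le m/2$, and so the sum is at most $\frac34 2^m$. If
$m\ge(2/3+\varepsilon)n$, then $h\le m/2-3\varepsilon n/2$, and
Hoeffding's inequality~\cite{Hoe63} gives the remaining bound.
\hfill$\Box$\medskip

In proving Theorem~\ref{thm.main}, we cannot afford even one hidden
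neuron for each visible one. Instead, each visible neuron will {\em
guess\/} its bit from a small pool of shared neurons. Unreliable
guesses will be so rare that $o(m)$ neurons can locate them and compute
the correct bits. The expensive part is to deliver the corrections,
since any visible neuron may have to be overruled while most others
are left undisturbed. Almost all the hidden neurons will serve this
purpose.

From now on, $m$ is sufficiently large and logarithms are binary. We
may assume that $\alpha<1$. Fix a rational $\beta$ with
$1/2<\beta<\alpha$ and set
\[
k=\lceil(\log m)^{1/\beta}\rceil,\qquad g=\lceil\log k\rceil,\qquad b=k^2.
\]
Every polynomial in $m$ is eventually smaller than $2^{k^\alpha}$, and
so $2^{-k^\alpha}$ and $2^{-\Omega(k)}$ are negligible. On the other
hand,
\begin{equation}\label{small}
2^{O(\sqrt{k}\log^3k)}=m^{o(1)}.
\end{equation}
For an odd prime $q$, let $\res{u}$ denote the integer in $(-q/2,q/2)$
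that is congruent to $u$ modulo $q$. The visible neurons will display
the signs of $\res{A_js+e_j}$, where $A_j$ is the $j$-th row of $A$ and
where $s$ and $e$ are renewed at every step.

We need four lemmas. The first provides the guesses $P_j$, together
with an alarm $Q$ that watches over $g$ guesses at once.

\begin{lem}\label{lem.guess}
Let $q$ be an odd prime bounded by a polynomial in $k$. There are
$m^{o(1)}$ functions from $\Z_q^k$ to $\{0,1\}$, called {\em features,}
each of which tests whether certain coordinates have prescribed values,
with the following property. Given at most $g$ vectors $A_j$ in
$\Z_q^k$, we can compute in time $m^{o(1)}$ linear combinations $P_j$
(one for each $A_j$) and $Q$ of the features, with integer coefficients
of absolute value at most $m^{o(1)}$, so that
\begin{itemize}
\item[{\rm (i)}] if $Q(s)<0$, then $P_j(s)\cdot\res{A_js+e_j}>0$ for all
$j$ and all integers $e_j$ with $|e_j|\le k$,
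\item[{\rm (ii)}] if $s\ne 0$ is fixed and the vectors $A_j$ are
uniformly random, then $Q(s)\ge 0$ with probability at most $k^3/q$.
\end{itemize}
\end{lem}

The second says that the signs of $b$ numbers can be set by about $b/2$
controls, even when each control has only polynomially many positions.

\begin{lem}\label{lem.control}
For some $a=(1/2+o(1))b$, we can sample in time $k^{O(1)}$ an integer
$b\times a$ matrix $U$, with entries of absolute value at most $b^3$,
such that the following holds. A deterministic polynomial-time
algorithm, given $U$ and $y\in\{-1,1\}^b$, returns
$r\in\{0,1,\ldots,2b^3\}^a$; for each fixed $y$, with probability
$1-2^{-\Omega(k)}$,
\begin{equation}\label{control}
y_j(Ur)_j\ge 1\quad\text{for all } j=1,\ldots,b.
\end{equation}
\end{lem}

Writing each control in binary would cost $\Theta(\log b)$ neurons,
and we can pay only one. The third lemma shows that one is enough,
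apart from a small shared overhead, as long as few controls are nonzero
at the same time. We place the controls at the points of a finite
space and switch on lines through them; the neuron of a point records
only whether at least one line through it is on.

\begin{lem}\label{lem.lines}
Let $R$ be a positive integer, let $p\ge 5R$ be a prime, and let
$\mathcal{L}$ be the set of the $5Rp^2$ affine lines in $\Z_p^3$ with
directions $(1,\tau,\tau^2)$, $0\le\tau<5R$. For every function $r$
from $\Z_p^3$ to the nonnegative integers with $\sum_w r(w)\le R$, there
is a set of at most $2R$ lines in $\mathcal{L}$ whose indicator vector
$(z_\ell)_{\ell\in\mathcal{L}}$ satisfies
\begin{equation}\label{lines}
r(w)=\sum_{\ell\ni w}z_\ell-H\Bigl(\sum_{\ell\ni w}z_\ell-1\Bigr)
\quad\text{for all } w\in\Z_p^3.
\end{equation}
Given the list of pairs $(w,r(w))$ with $r(w)>0$, these lines can be
listed in time polynomial in $R$ and $\log p$.
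\end{lem}

The fourth is a routine, and uneconomical, source of pseudorandom bits.

\begin{lem}\label{lem.source}
Under the LWE assumption, for $1\le N\le m$ we can construct in time
polynomial in $m$ a McCulloch-Pitts dynamical system with $Nk^{O(1)}$
neurons, $N$ of them designated, and with bounded integer weights and
thresholds, such that the following holds for some $d_1=k^{O(1)}$ and
every polynomial $T=T(m)$. If the initial state is uniformly random,
then the states of the designated neurons at times
$d_1+1,\ldots,d_1+T$ are indistinguishable from $NT$ independent
uniformly random bits.
\end{lem}

Two ideas in the proof of Lemma~\ref{lem.guess} are borrowed. A
periodic function of a sum of $k$ independent terms agrees in sign,
most of the time, with a polynomial of degree about $\sqrt{k}$. For
parity this appears in~\cite{ABFR94}, and related observations underlie
the non-rigidity of Hadamard matrices~\cite{AW17} and the hardness of
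learning noisy halfspaces~\cite{Dan16,DKMR22,Tie22}, in the last two
papers from LWE. Combining several polynomial tests by adding rational
functions and clearing denominators is the method of Beigel, Reingold,
and Spielman~\cite{BRS95}.

\bigskip\noindent{\itshape Proof of Lemma~\ref{lem.guess}. }
Set $D=\lceil\sqrt{k}\log k\rceil$ and
$u_j=\sum_{i=1}^k\res{A_{ji}s_i}$, so that $u_j$ is an integer congruent
to $A_js$. Define
\begin{align*}
P(u)&=u\prod_{i=1}^{D}(i^2q^2-4u^2),\\
\psi(u)&=\left(\frac{2u}{Dq}\right)^{2g}
+\sum_{i=-D}^{D}\left(\frac{2k}{2u-iq}\right)^2,
\end{align*}
and let
\[
P_j=P(u_j),\qquad
Q=(Dq)^{2g}\Bigl(\prod_j P(u_j)^2\Bigr)\Bigl(\sum_j\psi(u_j)-1\Bigr).
\]
All denominators in $Q$ cancel, and we regard $Q$ as the resulting
integer polynomial in the $u_j$. Both $P_j$ and $Q$ have degree at most
$\Delta=4g(D+1)$, and the absolute values of their coefficients sum to
$(kq)^{O(\Delta)}$.

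As features, take all the tests that prescribe the values of at most
$\Delta$ coordinates of $s$; there are at most $(kq+1)^\Delta$ of them.
Each $u_j$ is a linear combination of the $kq$ tests of single
coordinates, with integer coefficients smaller than $q$ in absolute
value. Expanding the products expresses $P_j$ and $Q$ as integer
combinations of features with coefficients at most $(kq)^{O(\Delta)}$ in
absolute value. Since $\Delta\log(kq)=O(\sqrt{k}\log^3k)$, the bounds on
size and time follow from~\eqref{small}.

To prove (i), note that $Q$ is a sum of squares of polynomials minus
$(Dq)^{2g}\prod_jP(u_j)^2$. Hence $Q<0$ implies that no $P(u_j)$
vanishes, and then that $\psi(u_j)<1$ for all $j$. It follows that
$|u_j|<Dq/2$ and that $|u_j-iq/2|>k$ whenever $|i|\le D$. Thus $u_j$
and $u_j+e_j$ lie in one open interval $(iq/2,(i+1)q/2)$ with $-D\le
i<D$. For every integer $u$ in this interval, both $P(u)$ and $\res{u}$
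have sign $(-1)^i$.

To prove (ii), put $\psi=+\infty$ at the roots of $P$. If $Q\ge 0$,
then $\psi(u_j)\ge 1/g$ for some $j$. In this case, either the first
term of $\psi(u_j)$ is at least $1/(2g)$, and so
\[
|u_j|\ge (2g)^{-1/(2g)}Dq/2\ge Dq/4,
\]
or one of the other terms is at least $1/(2g(2D+1))$, and so
\[
|\res{2u_j}|\le 2k\sqrt{2g(2D+1)}\le k^2.
\]
The $k$ summands of $u_j$ are independent, symmetrically distributed,
and confined to $(-q/2,q/2)$. By Hoeffding's inequality, the first
event has probability at most $2e^{-D^2/(8k)}=k^{-\omega(1)}\le 1/q$.
Since $s\ne 0$, the number $2u_j$ is uniform modulo $q$, and so the
second event has probability at most $(2k^2+1)/q$. Summing over $j$
gives $g(2k^2+2)/q\le k^3/q$.
\hfill$\Box$\medskip

The count of regions in~\cite{Cov65,Win66} would give
Lemma~\ref{lem.control} with real $r$ and no bound on its size. To get
the bound, we use Gordon's theorem (\cite{Gor88}; see
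\cite[Theorem~9.21]{FR13}): {\em If $\Gamma$ is an $a_0\times b$ matrix
of independent standard normal variables, $S$ is a closed set of unit
vectors in $\R^b$, $\gamma$ is a standard normal vector in $\R^b$, and
$t>0$, then
\[
\min_{\lambda\in S}\|\Gamma\lambda\|\;\ge\;
\sqrt{a_0}-1-\mathbf{E}\max_{\lambda\in S}\gamma\cdot\lambda-t
\]
with probability at least $1-e^{-t^2/2}$.\/} Gordon's methods were
applied to the capacity of a threshold neuron by
Stojnic~\cite{Sto13}.

\bigskip\noindent{\itshape Proof of Lemma~\ref{lem.control}. }
Set $a_0=\lceil(\sqrt{b/2}+\sqrt{k}+2)^2\rceil$ and $a=a_0+1$; then
$a=(1/2+o(1))b\le b$. Let $G$ be a $b\times a_0$ matrix of independent
standard normal variables. Fix $y$, and let $\Gamma$ be the matrix
whose $j$-th column is $y_j$ times the $j$-th row of $G$. For the set
$S$ of nonnegative unit vectors, $\max_{\lambda\in
S}\gamma\cdot\lambda$ is at most the norm of the positive part of
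$\gamma$, and so its expectation is at most $\sqrt{b/2}$. By Gordon's
theorem, with probability at least $1-e^{-k/2}$ we have
$\|\Gamma\lambda\|\ge\|\lambda\|$ for all nonnegative $\lambda$. The
convex hull of the columns of $\Gamma$ is then at distance at least
$b^{-1/2}$ from the origin, and the unit vector $\rho$ pointing to its
nearest point satisfies $y_j(G\rho)_j\ge b^{-1/2}$ for all $j$.

Round the entries of $bG$ to the nearest integers to get $U_0$. Then
\[
y_j(U_0\rho)_j\ge\sqrt{b}-\sqrt{a_0}/2\ge 1\quad\text{for all } j.
\]
Truncating the entries of $U_0$ to $[-b^2,b^2]$ and sampling each of
them from $k$ random bits changes the distribution of $U_0$ by
$2^{-\Omega(k)}$ in statistical distance.

The algorithm uses linear programming to find $\rho'\in[-1,1]^{a_0}$
with $y_j(U_0\rho')_j\ge 1$ for all $j$; if there is none, it returns
$0$. Rounding $b^3\rho'$ gives an integer vector $r_0$ with
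$y_j(U_0r_0)_j\ge b^3-a_0b^2/2\ge 1$. To remove the negative
coordinates, let $U$ be $U_0$ with the extra column $-U_0\mathbf{1}$,
where $\mathbf{1}$ is the all-ones vector, and return
$r=(r_0+b^3\mathbf{1},\,b^3)$. Then $Ur=U_0r_0$.
\hfill$\Box$\medskip

\bigskip\noindent{\itshape Proof of Lemma~\ref{lem.lines}. }
Call a point $w$ {\em active\/} if $r(w)>0$. For each active $w$, we
choose $r(w)+1$ distinct lines through $w$, one at a time; this makes at
most $2R$ lines in all. We require each new line to avoid all other
active points and all lines chosen earlier for other active points.

To see that this is possible, count the forbidden directions. Each
other active point forbids at most one, and so does each line already
chosen for $w$. A line chosen for another point does not contain $w$,
and every line through $w$ that meets it lies in the plane that it
spans with $w$. Since any three of the vectors $(1,\tau,\tau^2)$ are
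linearly independent, such a line forbids at most two directions.
Altogether, fewer than $R+2\cdot 2R=5R$ directions are forbidden, and we
can find an allowed one by trying them all.

In the end, each active $w$ is on exactly $r(w)+1$ chosen lines and
every other point is on at most one. This gives~\eqref{lines}.
\hfill$\Box$\medskip

\bigskip\noindent{\itshape Proof of Lemma~\ref{lem.source}. }
Use the LWE assumption with $k^2$ rows and with the least prime $q\ge
k^3$. The function that maps $A$, $s$, and the coins used to sample $e$
(truncated to $[-k,k]$) to $(A,As+e)$ is subexponentially hard to
invert, since a uniformly random pair lies in its range with
exponentially small probability. We apply the constructions
of~\cite{HILL99} and~\cite{GGM86}, with a sufficiently large fixed
power of $k$ as the security parameter. They give a pseudorandom
function $F$ with a key of $k^{O(1)}$ bits, an argument of $k^4$ bits,
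and a one-bit value. It is computable in time $k^{O(1)}$, and oracle
circuits of size $2^k$ distinguish it from a random function with
advantage at most $2^{-k}$.

Store the key in neurons that copy their own states. Take $k$ distinct
primes between $k$ and $k^2$, and for each of them form a ring of that
many neurons, each copying its predecessor. We call these rings the
{\em clock.\/} With probability at least $1-k2^{1-k}$, no ring starts
with all its neurons equal. The period of each ring is then its length,
and so the first $2^k$ states of the clock are distinct.

Call a circuit {\em layered\/} if its inputs form layer $0$ and the gates
of layer $i$ read only layer $i-1$. When the gates of a layered
threshold circuit are used as neurons, layer $i$ holds at time $t+i$
the values computed from the state of layer $0$ at time $t$, whatever
the initial states of the gates. For each $j=1,\ldots,N$, attach to the
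key and the clock a layered circuit of $k^{O(1)}$ Boolean gates, of a
common depth $d_1$, that evaluates $F$ at the pair (state of the clock,
$j$). Designate the outputs of these circuits. Except with negligible
probability, the $NT$ bits in question are values of $F$ at distinct
arguments, and these arguments are independent of the uniformly random
key.
\hfill$\Box$\medskip

\bigskip\noindent{\itshape Proof of Theorem~\ref{thm.main}. }
We will build a layered threshold circuit that turns a small number of
random bits into one visible vector, and then feed it from
Lemma~\ref{lem.source}.

Let $c\ge 15$ be an integer constant, to be fixed later, and set
\[
L=k^c,\qquad R=2k^{10}.
\]
Let $q$ be the least prime with $q\ge k^5L^2$ and let $p$ be the least
prime with $p^3\ge bL^2$. Then $p=\Theta((kL)^{2/3})$, and so $p\ge 5R$.
In the counts of gates and layers below, the exponent in $k^{O(1)}$
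never depends on $c$. The reason is that $L$, $p$, and $q$ have at most
$k$ binary digits once $m$ is large.

Round $m$ up to a multiple $m'$ of $bL^2$. The circuit will have $m'$
outputs, of which the last $m'-m=o(m)$ will count as hidden. Divide the
outputs into {\em blocks\/} of size $b$, divide each block into $\lceil
b/g\rceil$ {\em groups\/} of size at most $g$, and arrange the blocks in
$L\times L$ arrays, called {\em districts.\/} In each district, number
the $aL^2$ pairs $(B,i)$, where $B$ is a block and $1\le i\le a$,
consecutively from $0$. Writing these numbers in base $p$ identifies
the pairs with distinct points of $\Z_p^3$.

The only random choices in the construction are a uniform $m'\times k$
matrix $A$ over $\Z_q$ and the matrix $U$ of Lemma~\ref{lem.control}.
Apply Lemma~\ref{lem.guess} to the rows of $A$ in each group $J$, and
write $Q_J$ for the resulting $Q$. Let $M=m^{o(1)}$ be an integer
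greater than the sum of the absolute values of the coefficients of
each $P_j$.

Given $A$, define a random {\em target\/} $y\in\{-1,1\}^{m'}$ as
follows: draw $s$ and $e$ as in the LWE assumption and let $y_j$ be the
sign of $\res{A_js+e_j}$, using a fair coin when this number is zero. A
uniform element of $\Z_q$ and a coordinate of $e$ can each be sampled
from $k$ random bits within statistical distance $2^{-\Omega(k)}$, the
latter so that always $|e_j|\le k$. We use these samplers throughout.
Since they are used only polynomially many times, their errors add up
to a negligible amount.

\medskip\noindent{\itshape The circuit. }
There are seven stages. The first is common to all districts, and the
others are carried out separately in each district.
\begin{enumerate}
\item Sample $s$ from $k^2$ input bits and compute all the features of
$s$. Each feature is a conjunction of bits of $s$ and their negations,
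and so it takes one gate.

\item For each group $J$, compute the {\em alarm\/} $H(Q_J(s))$. This
takes one gate reading the features.

\item For each row and each column of the district, compute the
disjunction of the alarms in its blocks; call the row or column {\em
marked\/} if the result is $1$. For each $i=1,\ldots,k$, compute the
indicator vector in $\{0,1\}^L$ of the $i$-th marked row (the zero
vector if there is none), and do the same for columns. Row $\rho$ is
the $i$-th marked row if and only if at least $i$ of the first $\rho$
rows, but fewer than $i$ of the first $\rho-1$, are marked. Hence this
stage takes $O(kL)$ gates and constant depth. Call a block {\em
selected\/} if it lies in one of the first $k$ marked rows and in one of
the first $k$ marked columns.

\item Let the {\em record\/} of a block consist of a bit $1$, the
position of the block in the district, and its $b$ rows of $A$. For each
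of the $k^2$ pairs $(X,Y)$ of a row indicator and a column indicator
from stage 3, retrieve the record of the block that they specify (all
zeros if they specify none). If a given bit of the record has value
$f(\rho,\sigma)$ for the block in row $\rho$ and column $\sigma$, then
it is retrieved by
\[
\bigvee_{\rho=1}^{L}H\Bigl(X_\rho+\sum_{\sigma=1}^{L}f(\rho,\sigma)Y_\sigma-2\Bigr).
\]
Hence this stage takes $Lk^{O(1)}$ gates and constant depth.

\item From these records, $s$, and at most $2k^5$ further input bits,
sample the target on each selected block $B$ and apply the algorithm of
Lemma~\ref{lem.control} to it. Denote the result by
$(r(B,1),\ldots,r(B,a))$, and let $r$ be zero at all other points of
$\Z_p^3$. Since $\sum_wr(w)\le k^2\cdot b\cdot 2b^3=R$, we can then list
the lines of Lemma~\ref{lem.lines}. Only the nonzero values of $r$ need
be written down. The whole stage is therefore a polynomial-time
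computation on $k^{O(1)}$ bits, and it takes $k^{O(1)}$ Boolean gates.

\item For each $\ell\in\mathcal{L}$, compute the bit $z_\ell$ that says
whether $\ell$ is on the list. Each is a disjunction of $2R$
conjunctions, and so this takes $5Rp^2(2R+1)=L^{4/3}k^{O(1)}$ gates and
constant depth. Then, for each of the $aL^2$ points $w=(B,i)$, compute
$z_w=H(\sum_{\ell\ni w}z_\ell-1)$ by one gate, called a {\em point
gate.\/}

\item If $j$ is the $j'$-th member of block $B$, let the $j$-th output be
\begin{equation}\label{output}
H\Bigl(P_j(s)+M\sum_{i=1}^{a}U_{j'i}
\Bigl(\sum_{\ell\ni(B,i)}z_\ell-z_{(B,i)}\Bigr)\Bigr).
\end{equation}
This is one gate reading the features, the bits $z_\ell$, and the point
gates.
\end{enumerate}

\noindent{\itshape The number of neurons. }
Place the stages one after another, at the same layers in all
districts; the depth $d_2$ is $k^{O(1)}$. To make the circuit layered,
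carry each value that is needed later along a chain of copying gates.
No alarm is copied, since the alarms are read only by the disjunctions
in the next layer. No point gate is copied, since the point gates are
read only by the outputs in the next layer. Every other gate or input
is copied at most $d_2$ times.

The circuit has $N\le k^2+2k^5m'/(bL^2)\le m$ inputs. Identify them with
the designated neurons of Lemma~\ref{lem.source}, and let $\Phi$ be the
resulting system, with the first $m$ outputs visible. The number of its
neurons other than the outputs is at most
\[
\frac{m'}{b}\,a\;+\;\frac{m'}{b}\left\lceil\frac{b}{g}\right\rceil
\;+\;\frac{m'}{bL^2}\,L^{4/3}k^{c_0}\;+\;m^{o(1)}
\]
for a constant $c_0$ independent of $c$. The four terms account for the
point gates, the alarms, everything else that serves a single district,
and everything that serves stage 1. Now fix $c>3c_0/2$. The first term
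is $(1/2+o(1))m$ and the other three are $o(m)$. All weights and
thresholds are integers of absolute value at most $m^{o(1)}$, and $\Phi$
can be computed from $A$ and $U$ in polynomial time. This proves (i).

\medskip\noindent{\itshape Targets are pseudorandom. }
If $As+e$ is replaced by a uniformly random vector, then the target
becomes uniform and independent of $(A,U)$. Let $y^1,\ldots,y^T$ be
targets drawn independently with the same $A$, and replace them by
uniform vectors one at a time. Each replacement is one instance of the
LWE assumption, since the other targets can be sampled from $A$. Hence
circuits of size polynomial in $m$ have advantage at most
$T2^{-k^\alpha}$, apart from the sampling errors, and so
\begin{equation}\label{targets}
(A,U,y^1,\ldots,y^T)\ \text{ is indistinguishable from }\ (A,U,\text{uniform}).
\end{equation}

\medskip\noindent{\itshape The circuit outputs a target. }
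Run the circuit on uniformly random input bits. The selected blocks are
determined by $A$ and $s$, no block is retrieved twice in stage 4, and
stage 5 uses separate input bits for each. We may therefore imagine
that a whole target $y$ has been drawn with this $s$, and that stage 5
computes its restriction to the selected blocks. Consider two events:
\begin{itemize}
\item[(a)] in some district, more than $k$ alarms are $1$;
\item[(b)] on some block of $y$, the algorithm of
Lemma~\ref{lem.control} fails to achieve~\eqref{control}.
\end{itemize}
Both have negligible probability over the choice of $A$, $U$, and the
target. For (a), we may condition on a nonzero $s$. The alarms are then
independent, since they depend on disjoint sets of rows of $A$. A
district has at most $k^2L^2$ alarms, and Lemma~\ref{lem.guess}(ii)
makes each of them $1$ with probability at most $k^3/q\le 1/(k^2L^2)$.
So at least $k$ of them are $1$ with probability at most $1/k!$, and
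there are at most $m$ districts. Event (b) can be recognized from
$(U,y)$ in polynomial time. If $y$ were uniform and independent of $U$,
it would have probability at most $m2^{-\Omega(k)}$;
by~\eqref{targets}, its actual probability is negligible.

Suppose that neither event occurs. By~\eqref{lines},
output~\eqref{output} equals
\[
H\Bigl(P_j(s)+M\sum_{i=1}^aU_{j'i}\,r(B,i)\Bigr).
\]
If $B$ is selected, then \eqref{control} shows that the second term has
sign $y_j$ and absolute value at least $M>|P_j(s)|$. If $B$ is not
selected, then the second term is zero. In this case $B$ has no alarm
equal to $1$, since at most $k$ rows and at most $k$ columns are marked,
and so $P_j(s)$ has sign $y_j$ by Lemma~\ref{lem.guess}(i). In both
cases the $j$-th output is $H(y_j)$.

\medskip\noindent{\itshape The trajectory. }
Set $d=d_1+d_2$. The vector $v^{d+t}$ consists of the first $m$ outputs
of the circuit on the input held by the designated neurons at time
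$d_1+t$. These inputs are independent of $(A,U)$, and so
Lemma~\ref{lem.source} allows us to replace them by independent uniform
ones. By the preceding argument and a union bound over $t=1,\ldots,T$,
we may then replace the $T$ output vectors by $H(y^1),\ldots,H(y^T)$.
By~\eqref{targets}, we may replace these by uniform vectors. Each of the
three replacements has a negligible effect on every polynomial-size
observer who is given $(A,U)$, and hence on every such observer who is
given $\Phi$. This proves (ii).
\hfill$\Box$\medskip

Two more ingredients of the construction have older relatives. Stage 4
reads a table of $L^2$ bits with about $L$ threshold gates, a
square-root saving familiar from the synthesis of threshold
circuits~\cite{Lup73}. The incidence structure of
Lemma~\ref{lem.lines} is akin to the superimposed codes of Kautz and
Singleton~\cite{KS64}, used here to make a binary neuron act as a
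many-valued one.

It has long been known that pseudorandomness can be cheap. Ishai,
Kushilevitz, Ostrovsky, and Sahai~\cite{IKOS08} obtained generators with
a constant number of Boolean gates per output bit from an assumption on
local generators, and Fan, Li, and Yang~\cite{FLY22} determined the
leading constant in the number of Boolean gates per input bit of a
pseudorandom function. Neither paper identifies the constant in our
setting, where fan-in is unbounded but every stored or delayed bit
costs a neuron. As far as we know, the largest visible fraction had not
been determined under any assumption. Some unproved assumption is
unavoidable at present: for large enough $T$, the conclusion of
Theorem~\ref{thm.main} yields a pseudorandom generator, and hence a
one-way function. We do not know whether one-way functions alone
suffice to approach $2/3$. Our proof needs $\alpha>1/2$ in order to fit
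polynomials of degree about $\sqrt{k}$ into $o(m)$ neurons.

Finally, the two theorems depend on the observer in different ways.
Theorem~\ref{thm.main} holds all the more when the weights are secret,
as they are in the main theorem of~\cite{CGY16}. So, under the LWE
assumption, there is no analogue of that theorem for visible
trajectories at any fixed visible fraction below $2/3$.
Theorem~\ref{thm.test}, in contrast, uses the weights, and we have not
determined whether secrecy of the weights allows a larger fraction.

\end{document}
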